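\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\COV}{\mathtt{COV}}
\newcommand{\MaxMinCOV}{\mathtt{MaxMinCOV}}
\newcommand{\KL}{\mathtt{KL}}

\title{\bf Per-metric optimality for Lipschitz bandits: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Lipschitz bandit problem, the arms are the points of a known metric space and
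nearby arms have similar expected payoffs. Kleinberg, Slivkins and Upfal determined the
optimal regret exponent for every compact metric space, in terms of its max-min-covering
dimension. Their algorithm learns an ordinal in a transfinite decomposition of the space,
and their lower bound sums bump functions along an infinite tree of balls.

We give a short, self-contained proof of the whole theorem, including its guarantee for
benign payoff functions, which uses neither structure. For the upper bound, we write the
space as an increasing union of low-dimensional sets and run a standard algorithm on the
$i$-th set in the $i$-th phase. For the lower bound, we analyze one bump at one scale and
apply the Baire category theorem.
\end{abstract}

\noindent{\bf Keywords:} Lipschitz bandits, regret, covering dimension, packing dimension,
Baire category

\section{Introduction}

A bandit algorithm repeatedly selects an arm and observes a random payoff from that arm
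only. Its \emph{regret} $R(t)$ is the expected payoff it loses in $t$ rounds by not
knowing the best arm. When there are infinitely many arms, it can learn only if an
observation of one arm says something about the others. The \emph{Lipschitz MAB problem}
ensures this by placing the arms in a known metric space $(X,\mD)$, and requiring the
unknown expected payoffs $\mu:X\to[0,1]$ to obey
\begin{equation}\label{eq:Lip}
  |\mu(x)-\mu(y)|\le \mD(x,y)\qquad\text{for all }x,y\in X.
\end{equation}
This paper is about the best regret that a given metric space allows.

\subsection{Prior work}

Write $\gamma(d)=\frac{d+1}{d+2}$. If $X$ has covering dimension $d$, a finite-armed
algorithm run on a uniform mesh attains every regret exponent above $\gamma(d)$
\citep{K04,KSU19}. This is not always optimal when the constant in the regret bound may
depend on $\mu$. The main theorem of \citet{KSU19}, first published in \citet{KSU08},
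identifies the correct parameter as the \emph{max-min-covering dimension}
\[
  \MaxMinCOV(X)=\sup_{\emptyset\ne Y\subseteq X}\;
  \inf\{\COV(U):\ \text{$U$ is a non-empty, relatively open subset of $Y$}\},
\]
where $\COV$ is the covering dimension. The \emph{instance-specific regret dimension} of
an algorithm is the infimum of all $d\ge0$ such that $\sup_t R(t)/t^{\gamma(d)}<\infty$ on
the given instance. Its supremum over instances is the \emph{regret dimension}. The
\emph{zooming dimension} of an instance measures the size of its sets of near-optimal
arms; see Section~\ref{sec:prelims}.

\begin{theorem}[{\citealp[Theorems 1.5 and 5.2]{KSU19}}]\label{thm:main}
Let $(X,\mD)$ be a compact metric space.
\begin{itemize}
\item[(a)] For each $d>\MaxMinCOV(X)$, some algorithm has regret dimension at most $d$. On
every instance, the same algorithm has instance-specific regret dimension at most the
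zooming dimension.
\item[(b)] Every algorithm has regret dimension at least $\MaxMinCOV(X)$.
\end{itemize}
\end{theorem}

The original proof is the only one we know of. For part (a), it constructs a transfinite
decreasing sequence of closed sets. It then modifies the zooming algorithm with quotas on
active arms, an auxiliary net and a target ordinal that is re-estimated after each phase.
The analysis shows that the estimate is eventually correct, and that the quotas then leave
an optimal arm covered. For part (b), it constructs an infinite tree of balls and sums
bump functions along a random branch. It verifies that the sum is Lipschitz, proves a
lower bound for ensembles of payoff functions, and combines the levels of the tree by a
Borel--Cantelli argument.

\subsection{Our contributions}

We prove Theorem~\ref{thm:main} from textbook facts. The instance-dependent constant is
the source of difficulty in both parts, and each part has a direct way to handle it.

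\xhdr{Upper bound.}
If $d>\MaxMinCOV(X)$, then $X$ is the union of an ordinary increasing sequence
$X_1\subseteq X_2\subseteq\cdots$, where $X_i$ has covering numbers at most $i\,r^{-d}$.
In phase $i$ we ignore all arms outside $X_i$. An optimal arm belongs to $X_i$ from some
phase on, and the instance-dependent constant pays for the earlier phases. So the
algorithm never has to learn which part of the decomposition matters.

\xhdr{Lower bound.}
Fix an algorithm and a constant $m$. In a suitable complete space of payoff functions,
those on which the regret ever exceeds $m\,t^{\gamma(d)}$ form an open set. This set is
also dense: flatten the top of any given function and hide one small bump on the plateau.
By Baire's theorem, a single function works for all $m$.

\subsection{Discussion}

As in \citet[Section 1.6]{KSU19}, an algorithm is a measurable, possibly randomized
decision rule, which may depend on the metric space. Ours can be implemented with a
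covering oracle for each $X_i$: given finitely many open balls, the oracle returns a point
of $X_i$ outside them, if there is one. The original algorithm uses covering and depth
oracles for its own decomposition.

The original lower bound passes through a distribution over instances that is hard for
all algorithms. This is not part of Theorem~\ref{thm:main}, and we do not construct one.
Its counterpart here is a fixed space of instances in which the hard ones, for any given
algorithm, are residual. We do not revisit the other results of that paper, such as those
on full feedback.

\xhdr{Map of the paper.}
Section~\ref{sec:related} gives the sources of our techniques, and
Section~\ref{sec:prelims} collects definitions and standard facts. The proof is in
Section~\ref{sec:proof}. Section~\ref{sec:concl} records three by-products.

\section{Related work}\label{sec:related}

\xhdr{Multi-armed bandits.}
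See \citet{S19} for background on Lipschitz bandits. Within a phase, our algorithm is
successive elimination \citep{EMM06,AO10} on finer and finer nets. Very similar
procedures are known to achieve zooming-type bounds \citep{FHW22,PP26}, and our grouping
of arms by their gaps follows \citet{KSU19}. We claim no novelty for this subroutine, and
analyze it to keep the proof self-contained. Likewise, the single-scale estimate in our
lower bound is the needle-in-a-haystack argument of \citet{ACFS02}, which \citet{K04}
applied to Lipschitz bumps.

\xhdr{Dimensionality notions.}
Lemma~\ref{lm:exhaust} is the condensation-point proof of the Cantor--Bendixson theorem,
with ``low-dimensional'' in place of ``finite''. Arguments of this kind are standard in
the theory of packing dimension \citep{T82,BP96,FH96}. To our knowledge, they have not
been used to analyze per-metric regret.

\xhdr{Sieves and generic lower bounds.}
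Restricting a procedure to a slowly growing part of the parameter space is the method of
sieves \citep{G81}. Our use of Baire's theorem follows the classical proof of the uniform
boundedness principle \citep{BS27}. In nonparametric estimation, \citet{F13} shows for
some classical estimators that minimax rates are generic in the sense of prevalence. Our
contribution is to show that these two old ideas replace the machinery behind
Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelims}

\xhdr{Problem formulation and notation.}
Throughout, $(X,\mD)$ is a non-empty compact metric space, and $B(y,r)$ is the open ball
with center $y$ and radius $r$. In round $\tau$ the algorithm selects an arm $x_\tau$. It
receives an independent sample from this arm's payoff distribution, which is supported on
$[0,1]$ and has mean $\mu(x_\tau)$. The function $\mu$ satisfies~\eqref{eq:Lip}, so it
attains its maximum $\mu^*$ at some \emph{optimal arm}. The \emph{gap} of arm $x$ is
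$\Delta(x)=\mu^*-\mu(x)$, and the regret is
$R(t)=R_\mu(t)=\E\sum_{\tau\le t}\Delta(x_\tau)$. Constants in $O(\cdot)$ are absolute.

\xhdr{Dimensionality notions.}
For $Z\subseteq X$, let $N_r(Z)$ be the least number of sets of diameter less than $r$
that cover $Z$. It is finite, non-increasing in $r$, and monotone and subadditive in $Z$.
An \emph{$r$-net} of $Z$ is a maximal subset $S\subseteq Z$ whose points are at distance
at least $r$ from each other. The balls $B(y,r)$, $y\in S$, cover $Z$, and
$N_{3r}(Z)\le|S|\le N_r(Z)$.

\begin{definition}
Let $d\ge0$. A set $Z\subseteq X$ is \emph{$d$-small} if $r^d N_r(Z)$ is bounded over
$r\in(0,1]$, or equivalently, as $r\to0$. A set $Y\subseteq X$ is \emph{nowhere $d$-small}
if it is non-empty and none of its non-empty, relatively open subsets is $d$-small.
\end{definition}

The \emph{covering dimension} $\COV(Z)$ is the infimum of all $d$ for which $Z$ is
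$d$-small. Let $X_{\mu,s}=\{x: s/2<\Delta(x)\le s\}$. The \emph{zooming dimension} with
multiplier $c>0$ is the least $z\ge0$ such that
\begin{equation}\label{eq:zoom}
  N_{s/8}(X_{\mu,s})\le c\,s^{-z}\qquad\text{for all }s\in(0,1].
\end{equation}

\xhdr{Standard tools.}
We use two facts from topology. In a compact metric space, any union of open sets is the
union of countably many of them (Lindel\"of). In a complete metric space, a countable
intersection of dense open sets is dense (Baire). We also use Hoeffding's inequality: the
average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $\eta$ with
probability at most $2e^{-2n\eta^2}$.

The last tool is the usual change of measure; compare \citet[Lemma A.1]{ACFS02}. Let
$\E_\mu$ denote expectation when the payoffs are 0-1 valued with means $\mu$.

\begin{fact}\label{fact:KL}
For any algorithm, any $t$, and any measurable $\mu,\nu:X\to[\frac14,\frac34]$ and
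$f:X\to[0,1]$,
\[
 \Big|\,\E_\nu\sum_{\tau\le t}f(x_\tau)-\E_\mu\sum_{\tau\le t}f(x_\tau)\Big|
 \;\le\; t\,\Big(3\,\E_\mu\sum_{\tau\le t}\big(\mu(x_\tau)-\nu(x_\tau)\big)^2\Big)^{1/2}.
\]
\end{fact}

\begin{proof}
Let $P_\mu$ be the joint law of the algorithm's random seed and the first $t$ payoffs.
These determine $x_1,\dots,x_t$. The KL-divergence between coins with means
$p,q\in[\frac14,\frac34]$ is at most $\frac{(p-q)^2}{q(1-q)}\le 6(p-q)^2$. So the chain
rule gives $\KL(P_\mu;P_\nu)\le6\,\E_\mu\sum_{\tau\le t}(\mu(x_\tau)-\nu(x_\tau))^2$. By
Pinsker's inequality, the two expectations of any $[0,t]$-valued variable differ by at
most $t\sqrt{\KL(P_\mu;P_\nu)/2}$.
\end{proof}

\section{Optimal per-metric regret}\label{sec:proof}

We show that a nowhere $d$-small subset forces regret exponent $\gamma(d)$, and that this
exponent is achievable when there is no such subset.

\subsection{Lower bound via Baire category}

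\begin{theorem}\label{thm:LB}
Let $d\ge0$, and suppose that $X$ has a nowhere $d$-small subset $Y$. Then for every
algorithm there is an instance with 0-1 payoffs on which
$\sup_t R(t)/t^{\gamma(d)}=\infty$.
\end{theorem}

\begin{proof}
Let $\F$ be the set of all 1-Lipschitz functions $\mu:X\to[\frac14,\frac34]$ with
$\sup_{y\in Y}\mu(y)=\frac34$. It contains the constant $\frac34$ and is closed under
uniform limits, so it is a non-empty complete metric space under $\|\cdot\|_\infty$. Fix
the algorithm, and for each integer $m\ge1$ let
\[
  \G_m=\{\mu\in\F:\ R_\mu(t)>m\,t^{\gamma(d)}\text{ for some }t\ge1\}.
\]
By Baire's theorem, it suffices to show that each $\G_m$ is open and dense in $\F$.

\xhdr{Openness.}
For $\mu,\nu\in\F$, Fact~\ref{fact:KL} with $f=\frac34-\mu$ gives
$|R_\mu(t)-R_\nu(t)|\le(t+t\sqrt{3t})\,\|\mu-\nu\|_\infty$. So $R_\mu(t)$ is continuous in
$\mu$ for each $t$, and $\G_m$ is a union of open sets.

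\xhdr{Density.}
Fix $\mu\in\F$ and $\eps\in(0,\frac12)$. The set $U=\{y\in Y:\mu(y)+\eps>\frac34\}$ is
non-empty and relatively open in $Y$, so it is not $d$-small. For $r\in(0,\eps)$, let $S$
be a $2r$-net of $U$ and let $t=\lceil(2m/r)^{d+2}\rceil$. As $r\to0$, the quantity
$r^d|S|\ge r^dN_{6r}(U)$ is unbounded, while $r^d\cdot tr^2$ is bounded. So we can fix $r$
such that
\begin{equation}\label{eq:many}
  |S|\;\ge\;50\,tr^2\;\ge\;50.
\end{equation}
Define a function $\nu$ with a flat top, and for each $y\in S$ a version $\nu_y$ with a
bump at $y$:
\[
  \nu(x)=\min\big\{\mu(x)+\eps,\ \tfrac34-r\big\},\qquad
  \nu_y(x)=\min\big\{\mu(x)+\eps,\ \tfrac34-\min(r,\mD(x,y))\big\}.
\]
These functions are 1-Lipschitz, with values in $[\frac14,\frac34]$. Since $y\in U$, we
have $\nu_y(y)=\frac34$, so $\nu_y\in\F$. Also $\mu-r\le\nu_y\le\mu+\eps$, so
$\|\nu_y-\mu\|_\infty\le\eps$. It remains to find $y\in S$ with $\nu_y\in\G_m$.

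Let $n_y$ be the number of rounds $\tau\le t$ with $x_\tau\in B(y,r)$. These balls are
disjoint, so $\E_\nu[n_y]\le t/|S|$ for some $y\in S$. The functions $\nu$ and $\nu_y$
agree outside $B(y,r)$ and differ by at most $r$ inside it. By Fact~\ref{fact:KL}
and~\eqref{eq:many},
\[
  \E_{\nu_y}[n_y]\;\le\;\frac{t}{|S|}+t\sqrt{\frac{3\,tr^2}{|S|}}
  \;\le\;\frac{t}{50}+t\sqrt{\frac{3}{50}}\;<\;\frac t2 .
\]
Under $\nu_y$, every arm outside $B(y,r)$ has gap at least $r$. Our choice of $t$ gives
$r\ge2m\,t^{-1/(d+2)}$, and therefore $R_{\nu_y}(t)>rt/2\ge m\,t^{\gamma(d)}$.
\end{proof}

\subsection{A countable decomposition}

\begin{lemma}\label{lm:exhaust}
Let $d\ge0$, and suppose that $X$ has no nowhere $d$-small subset. Then $X$ is the union
of non-empty sets $X_1\subseteq X_2\subseteq\cdots$ such that
\begin{equation}\label{eq:sieve}
  N_r(X_i)\le i\,r^{-d}\qquad\text{for all }r\in(0,1].
\end{equation}
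\end{lemma}

\begin{proof}
Call a set \emph{good} if countably many $d$-small sets cover it. Let $W$ be the union of
all good open sets. By the Lindel\"of property, $W$ is good. Suppose that $Y=X\setminus W$
is non-empty. By hypothesis, there is an open set $V$ such that $V\cap Y$ is non-empty and
$d$-small. Then $V\subseteq W\cup(V\cap Y)$ is good, so $V\subseteq W$, which contradicts
$V\cap Y\neq\emptyset$. Hence $W=X$.

Write $X=Z_1\cup Z_2\cup\cdots$, where each $Z_k$ is $d$-small and $Z_1$ is a single
point. Let $X_i=Z_1\cup\dots\cup Z_k$, for the largest $k\le i$ such that this union
satisfies~\eqref{eq:sieve}. The value $k=1$ always qualifies. By subadditivity of $N_r$,
each fixed $k$ qualifies for all large $i$. So the sets $X_i$ increase to $X$.
\end{proof}

\subsection{The algorithm and its analysis}

Let $X_1\subseteq X_2\subseteq\cdots$ be any non-empty sets with union $X$ that
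satisfy~\eqref{eq:sieve}. In phase $i$, Algorithm~\ref{alg} runs successive elimination on
$X_i$. Nothing is carried over between phases.

\begin{algorithm}[h]
\caption{(elimination on growing subsets)}\label{alg}
\begin{algorithmic}
\FOR{phase $i=1,2,3,\ldots$, cut off after exactly $2^i$ rounds,}
\STATE $A\leftarrow X_i$.
\FOR{scale $r=1,\frac12,\frac14,\ldots$}
\STATE Let $S$ be an $r$-net of $A$.
\STATE Play each $y\in S$ for a batch of $16\,i/r^2$ rounds; let $\hat\mu(y)$ be its
       average payoff in the batch.
\STATE Let $M=\max_{y\in S}\hat\mu(y)$. For each $y\in S$ with $\hat\mu(y)<M-\frac32r$,
       remove $B(y,r)$ from $A$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $A$ is never empty, since an arm of $S$ that attains $M$ is not removed. Only
countably many sets $A$ can arise, so fixing their nets in advance makes the algorithm a
measurable rule.

\begin{theorem}\label{thm:UB}
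Fix an instance, and let $i_0$ be the first index such that $X_{i_0}$ contains an optimal
arm. Then for all $t\ge2$, and any $c\ge1$ and $z\ge0$ that satisfy~\eqref{eq:zoom},
Algorithm~\ref{alg} has regret
\[
  R(t)\le2^{i_0}+O\big(8^d\,t^{\gamma(d)}\log^2t\big)
  \qquad\text{and}\qquad
  R(t)\le2^{i_0}+O\big(c\,t^{\gamma(z)}\log t\big).
\]
The first bound holds whether or not such $c$ and $z$ exist.
\end{theorem}

Both bounds come from one estimate for a single phase.

\begin{lemma}\label{lm:phase}
Suppose that $X_i$ contains an optimal arm $x^*$. Let $C\ge1$ and $a\ge0$ be such that
$N_{s/8}(X_i\cap X_{\mu,s})\le C s^{-a}$ for all $s\in(0,1]$. Then the expected regret in
phase $i$ is $O(C\,i\,T^{\gamma(a)})$, where $T=2^i$.
\end{lemma}

\begin{proof}
Call the phase \emph{clean} if $|\hat\mu(y)-\mu(y)|\le r/4$ for every completed batch.
Given the history before a batch, Hoeffding's inequality bounds the probability of a
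violation in this batch by $2e^{-2i}\le2T^{-2}$. There are at most $T$ batches, so runs
that are not clean contribute at most $2$ to the expected regret. Assume from now on that
the phase is clean.

We claim that at the start of each scale $r$,
\begin{equation}\label{eq:inv}
  x^*\in A,\qquad\text{and}\qquad\Delta(x)\le8r\ \text{ for all }x\in A .
\end{equation}
This holds for $r=1$. Suppose it holds for $r$, and this scale is completed. We have
$M\le\mu^*+\frac14r$, while every $y\in S$ with $x^*\in B(y,r)$ has
$\hat\mu(y)\ge\mu^*-\frac54r$. So $x^*$ is not removed. At least one such $y$ exists, so
$M\ge\mu^*-\frac54r$. Any surviving arm $x$ lies in a ball $B(y,r)$, $y\in S$, with
$\hat\mu(y)\ge M-\frac32r$. Hence
\[
  \mu(x)\;\ge\;\hat\mu(y)-\tfrac54r\;\ge\;M-\tfrac{11}4r\;\ge\;\mu^*-4r,
\]
which proves~\eqref{eq:inv} for $r/2$.

Now fix $s\in\{1,\frac12,\frac14,\ldots\}$. If an arm of $X_{\mu,s}$ is played at scale
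$r$, then $s/2<8r$ by~\eqref{eq:inv}. Since $r$ and $s$ are powers of two, $r\ge s/8$. At
such a scale, a set of diameter less than $s/8$ contains at most one point of $S$, so
$|S\cap X_{\mu,s}|\le Cs^{-a}$. The total regret from arms in $X_{\mu,s}$ is therefore at
most
\[
  \sum_{\text{scales }r\ge s/8}Cs^{-a}\cdot\frac{16\,i}{r^2}\cdot s\;=\;O(C\,i\,s^{-a-1}).
\]
Let $\rho=T^{-1/(a+2)}$. Summing over $s>\rho$, arms with gap above $\rho$ contribute
$O(C\,i\,\rho^{-a-1})$. The other arms contribute at most $\rho T$. Finally,
$\rho^{-a-1}=\rho T=T^{\gamma(a)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
The phases before $i_0$ last fewer than $2^{i_0}$ rounds in total. For each $i\ge i_0$,
Lemma~\ref{lm:phase} applies with $(C,a)=(8^d\,i,\,d)$ by~\eqref{eq:sieve}, and with
$(C,a)=(c,z)$ by~\eqref{eq:zoom}. Every phase that starts by round $t$ has $2^i\le2t$.
Summing over these phases gives both bounds, because
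$\sum_{i:\,2^i\le2t}2^{i\gamma}=O(t^\gamma)$ for $\gamma\in[\frac12,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Let $d>\MaxMinCOV(X)$. Every non-empty $Y\subseteq X$ has a non-empty, relatively open
subset $U$ with $\COV(U)<d$, and such a $U$ is $d$-small. So Lemma~\ref{lm:exhaust}
provides the sets $X_i$. The first bound in Theorem~\ref{thm:UB} shows that
Algorithm~\ref{alg} has regret dimension at most $d$. The second shows that its
instance-specific regret dimension is at most the zooming dimension, for any multiplier
(replacing $c$ by $\max(c,1)$ preserves~\eqref{eq:zoom}).

\smallskip\noindent
(b) If $\MaxMinCOV(X)=0$, there is nothing to prove. Otherwise, let
$0\le d<\MaxMinCOV(X)$. There is a non-empty $Y\subseteq X$ all of whose non-empty,
relatively open subsets have covering dimension above $d$. This $Y$ is nowhere $d$-small,
so by Theorem~\ref{thm:LB} every algorithm has regret dimension at least $d$. Now let $d$
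increase to $\MaxMinCOV(X)$. \qed

\section{Conclusions}\label{sec:concl}

The proof has three by-products.

First, adaptive refinement is needed only for the zooming guarantee. In phase $i$, let
$T=2^i$ and $\delta=T^{-1/(d+2)}$, and run \texttt{UCB1} on a fixed $\delta$-net of $X_i$.
The net has $k\le i\,\delta^{-d}$ arms, and \texttt{UCB1} has regret $O(\sqrt{kT\log T})$
against the best of them \citep{ACF02}. For $i\ge i_0$, the phase costs
$\delta T+O(\sqrt{kT\log T})=O(i\,T^{\gamma(d)})$. Thus every regret dimension above
$\MaxMinCOV(X)$ is achieved by meshes chosen before any payoff is seen.

Second, $\MaxMinCOV$ is a classical invariant. The infimum of all $d$ such that $X$ is a
countable union of $d$-small sets is the modified upper box dimension of $X$, also known
as its \emph{packing dimension} \citep{T82}. By Lemma~\ref{lm:exhaust}, it is at most
$\MaxMinCOV(X)$. Conversely, any such union yields sets $X_i$ as in the proof of that
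lemma, and hence an algorithm of regret dimension at most $d$. So $d\ge\MaxMinCOV(X)$ by
Theorem~\ref{thm:main}(b). The optimal regret dimension of a compact metric space is
therefore its packing dimension.

Third, a set is $0$-small exactly when it is finite. By Lemma~\ref{lm:exhaust}, an
uncountable compact metric space has a nowhere $0$-small subset. Theorem~\ref{thm:LB} then
gives, for every algorithm, an instance with $\sup_tR(t)/\sqrt t=\infty$. For compact
spaces, this recovers the lower bound in the $\log t$ versus $\sqrt t$ dichotomy of
\citet[Theorem 1.6]{KSU19}.

\end{document}
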